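\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\bF}{\mathbf F}
\newcommand{\cA}{\mathcal A}
\newcommand{\BB}{\mathbb B}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{The Sharp Mean Variance Threshold for\\ Model-Free Marginal Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model-free screening retains the continuous predictors that have a large mean variance (MV) index with a categorical response. We determine, with the exact constant, how large the index must be before any method can find these predictors. Let $n$ be the sample size and $R$ the number of classes, and let $s\le p/2$ of the $p$ predictors be marginally dependent on the response. Suppose that the smallest class size diverges, the largest class proportion stays away from one, $p\to\infty$ and $\log p=o(n)$. Then the minimax threshold of $n\cdot MV$ for exact recovery is asymptotic to
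\[
\inf_{0<\kappa<\lambda<\pi^2/2}\left\{\frac{\log p+R\psi(\lambda)-R\psi(\kappa)}{\lambda-\kappa}+\frac{\log s-R\psi(\kappa)}{\kappa}\right\},
\qquad \psi(\lambda)=\frac12\log\frac{\sqrt{2\lambda}}{\sin\sqrt{2\lambda}}.
\]
A distribution-free rank procedure attains the threshold without knowing $s$, without smoothness or moment conditions, and under any dependence among the predictors. We also find the thresholds for sure screening and almost full recovery. Under a balance condition on the class sizes, the usual MV statistic is optimal for exact recovery when $\log s=o(\log p)$. It is strictly suboptimal when $R$, $\log s$ and $\log p$ have the same order. A sharp inequality between the Cram\'er--von Mises distance and relative entropy handles the classes that are far from the pooled distribution.
\end{abstract}

\section{Introduction}

Many high dimensional studies begin by asking which measurements differ between groups. A typical example is the search for genes whose expression depends on a tumor class or a cell type. The number of measurements $p$ is far larger than the sample size $n$, the number of classes $R$ may be large too, and a parametric model is rarely credible. The investigator needs to know how weak a dependence can still be found, and which statistic finds it.

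Fan and Lv (2008) introduced the sure screening property, which requires the retained set to contain all active predictors with probability tending to one. Model-free procedures with this property were given by Li, Zhong and Zhu (2012) and Mai and Zou (2013), among many others. For a categorical response $Y$ and a continuous predictor $X$, Cui, Li and Zhong (2015) proposed the mean variance index
\begin{equation}\label{mv}
MV(X|Y)=\sum_{r=1}^R p_r\int (F_r-F)^2\,dF,\qquad F=\sum_{r=1}^Rp_rF_r,
\end{equation}
where class $r$ has proportion $p_r$ and distribution function $F_r$. Their exponential inequality gives sure screening for classes of comparable size when the active indices exceed a multiple of $\{R\log(np)/n\}^{1/2}$. Cui and Zhong (2018) selected variables by applying a Bonferroni correction to the rank statistic
\begin{equation}\label{Tn}
T_n=\sum_{r=1}^R n_r\int(\hat F_r-\hat F)^2\,d\hat F,
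\end{equation}
in which $n_r$ are the class sizes and hats denote empirical distribution functions. This is the several-sample Cram\'er--von Mises statistic of Kiefer (1959). They obtained its null limit for fixed and for slowly diverging $R$. These results leave open how large an index is necessary, and whether $T_n$ is the best statistic for finding predictors with a large index.

Exact answers to such questions are known in Gaussian models. For $s$ nonzero normal means, Butucea et al.\ (2018) located the exact recovery threshold at $\sqrt{2\log(p-s)}+\sqrt{2\log s}$. Ingster and Stepanova (2014) found sharp selection boundaries for smooth signals in white noise, building on the minimax testing theory of Ermakov (1990) and Ingster and Suslina (2003). Abramovich and Pensky (2019) studied feature selection with many normal classes, and Moryoussef and Kipnis (2026) obtained exact exponents in a normal model whose number of classes may be proportional to $\log p$. The constant $\pi^2/2$ below is familiar from the local Bahadur efficiency of Cram\'er--von Mises tests (Nikitin, 1995). We know of no exact threshold when the class distributions are arbitrary and only their MV index is bounded below.

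In this paper, we obtain that threshold. We assume that $\min_r n_r\to\infty$ and that $\max_r p_r$ stays away from one. There are three main findings.
(1) Let $a\to\infty$, $a=o(n)$ and $b=O(a)$. The smallest value of $n\cdot MV$ at which error probabilities $e^{-a}$ and $e^{-b}$ can be guaranteed is asymptotic to an explicit function $D(R,a,b)$. This gives the thresholds for exact recovery, sure screening and almost full recovery. In particular, the critical index for exact recovery has order
\[
\frac{\log p+\sqrt{R\log p}}{n}.
\]
For classes of comparable size, this covers every $R=o(n)$ and every diverging $\log p=o(n)$.
(2) Rank tests attain the boundary. Hence neither knowing the null distribution of a predictor nor using the observed magnitudes improves the constant.
(3) The statistic $T_n$ attains the boundary when $b=o(a)$ and the classes satisfy a balance condition. It misses the boundary when $R\asymp a\asymp b$. An optimal statistic there replaces the weights $1/(\pi^2j^2)$ of the MV limit law by $1/(\pi^2j^2-2\kappa)$.

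The lower bound uses Gaussian-type priors, as in the minimax literature above. The upper bound cannot rest on a Gaussian approximation alone. When $\log p$ exceeds the class sizes, the signal may sit in classes that are far from the pooled distribution, and their large deviations are not Gaussian. Lemma \ref{lem:ent} shows that such classes are never harder to detect than the Gaussian calculation predicts.

Section 2 presents this inequality and the boundary function. Section 3 defines the new statistics and states the theorems. Section 4 discusses limitations, and the Appendix contains all proofs.

\section{Mean Variance Index and the Boundary Function}

We condition on the class labels and put $p_r=n_r/n$. The data for one predictor are then independent samples of sizes $n_1,\ldots,n_R$ from continuous distribution functions $\bF=(F_1,\ldots,F_R)$. Independence is the hypothesis $H_0:F_1=\cdots=F_R$, and the signal strength is
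\[
\Delta(\bF)=n\,MV(X|Y)=\frac n2\sum_{r,r',r''}p_rp_{r'}p_{r''}\int(F_r-F_{r'})^2\,dF_{r''}.
\]
The last expression shows that population proportions give the same index up to a factor $1+o(1)$ whenever their ratios to the $p_r$ tend to one uniformly.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. Let $U(t)=t$ and $\lambda_*=\pi^2/2$. We identify a distribution with its distribution function, and $K(P|G)=\int\log(dP/dG)\,dP$ denotes relative entropy.

\begin{lem}\label{lem:ent}
Let $\kappa,\theta>0$ with $\kappa+\theta=\lambda_*$. For all absolutely continuous distributions $P$ and $G$ on $[0,1]$,
\begin{equation}\label{ent}
\|G-U\|^2\le \frac{K(P|U)}{\theta}+\frac{K(P|G)}{\kappa}.
\end{equation}
In particular, $\lambda_*\|G-U\|^2\le K(G|U)$.
\end{lem}

\noindent{\sc Remark:} The last statement is the sharp quadratic transport inequality for the uniform law, which also follows from Weissler (1980) and Otto and Villani (2000). We need the form (\ref{ent}) because it controls both errors at once: no empirical distribution $P$ can be too likely under both $U$ and $G$. The pointwise bound in the proof is of the kind used for Pinsker inequalities by Gilardoni (2010).

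\medskip
Let $\BB$ be a Brownian bridge. Its covariance operator $\Sigma$ has eigenvalues $1/(\pi^2j^2)$ and eigenfunctions $e_j(t)=\sqrt2\sin\pi jt$. For $0\le\lambda<\lambda_*$, put
\[
\psi(\lambda)=\log Ee^{\lambda\|\BB\|^2}=-\frac12\sum_{j\ge1}\log\Big(1-\frac{2\lambda}{\pi^2j^2}\Big)=\frac12\log\frac{\sqrt{2\lambda}}{\sin\sqrt{2\lambda}}.
\]
Thus $\psi'(0)=1/6$ and $\psi''(0)=1/45$. For $R,a,b\ge0$, define
\begin{equation}\label{D}
D(R,a,b)=\inf\left\{\frac a\theta+\frac b\kappa+R\left[\frac{\psi(\lambda)-\psi(\kappa)}{\theta}-\frac{\psi(\kappa)}{\kappa}\right]\right\},
\end{equation}
where the infimum is over $\kappa,\theta>0$ with $\lambda=\kappa+\theta<\lambda_*$.

\begin{lem}\label{lem:D}
The function $D$ is nondecreasing, continuous and homogeneous of degree one. Let $a>0$ and $\ell=\sqrt a+\sqrt b$.
\begin{enumerate}
\item[(i)] $D\ge\ell^2/\lambda_*$ and $D\asymp \ell^2+\ell\sqrt R$. Moreover,
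\[
D\sim 2\ell^2/\pi^2\ \mbox{ as } R/\ell^2\to0,\qquad D\sim\ell\sqrt{2R/45}\ \mbox{ as } R/\ell^2\to\infty .
\]
\item[(ii)] $D(R,a+\eta a,b+\eta a)/D(R,a,b)\to1$ as $\eta\downarrow0$, uniformly in $R,a,b$.
\item[(iii)] $D(R,a,0)=\inf_{0<\lambda<\lambda_*}\{a+R\psi(\lambda)\}/\lambda-R/6$.
\item[(iv)] If $R>0$, the infimum is attained, with $\kappa>0$ if $b>0$ and with $\kappa=0$ as in (iii) if $b=0$. At a minimizer, $a=RI_0$, $b=RI_1$ and $D=R\Gamma$, where
\begin{gather*}
\Gamma=\frac\lambda\theta\{\psi'(\lambda)-\psi'(\kappa)\},\\
I_0=\theta\psi'(\lambda)-\psi(\lambda)+\psi(\kappa),\qquad I_1=\kappa\{\Gamma-\psi'(\lambda)\}+\psi(\kappa).
\end{gather*}
\end{enumerate}
\end{lem}

\section{Main Results}

\subsection{Modified Mean Variance Statistics}

For $0\le\kappa<\lambda_*$, define $\|f\|_\kappa^2=\langle f,(I-2\kappa\Sigma)^{-1}f\rangle$. With $w=\sqrt{2\kappa}>0$, this equals
\[
\|f\|^2+\frac{2w}{\sin w}\iint_{t<u}f(t)f(u)\sin(wt)\sin\{w(1-u)\}\,dt\,du.
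\]
Integrating one coordinate at a time gives, for every $\mu\in L^2$ and $\lambda=\kappa+\theta<\lambda_*$,
\begin{equation}\label{gauss}
Ee^{\theta\|\BB\|_\kappa^2}=e^{\psi(\lambda)-\psi(\kappa)},\qquad
Ee^{-\kappa\|\mu+\BB\|_\kappa^2}=e^{-\psi(\kappa)-\kappa\|\mu\|^2}.
\end{equation}
The second expectation depends on $\mu$ only through $\|\mu\|$. In the Gaussian limit, the resulting bound on the type II error is therefore the same for all alternatives with a given MV index. This is the reason for changing the norm.

Fix a small $\eta>0$ and set aside the first $\lceil\eta n_r\rceil$ observations of each class. Let $H$ be their pooled empirical distribution function. Replace each of the remaining $m_r$ observations of class $r$ by its value under $H$. Let $\hat G_r$ be the empirical distribution function of these values, and put $m=\sum_r m_r$ and $\hat G=\sum_r m_r\hat G_r/m$.

For a distribution $P$ on $[0,1]$ and an integer $q$, let $P^{[q]}$ spread the $P$-mass of each cell $[0,1/q],(1/q,2/q],\ldots$ uniformly over that cell. Set
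\[
\mathcal C(P)=\left[\frac{K(P^{[q]}|U)}{\lambda_*-\kappa}-\|P-U\|_\kappa^2-\frac1q\right]_+ .
\]
When $R$ is at most of the order of $a$, we use
\begin{equation}\label{S}
S_n=\sum_{r=1}^R m_r\left\{\|\hat G_r-\hat G\|_\kappa^2+\mathcal C(\hat G_r)\right\}.
\end{equation}
The correction $\mathcal C$ vanishes near $U$. For a distant class, it lets the multinomial likelihood ratio statistic of Hoeffding (1965) take over from the quadratic term. When $R$ is of larger order than $a$, we use the bias-corrected statistic
\begin{equation}\label{S0}
S_n^0=\sum_{r=1}^R\left\{m_r\|\hat G_r-\hat G\|^2-\frac{m_r}{m_r-1}\int_0^1\hat G_r(1-\hat G_r)\,dt\right\}.
\end{equation}
Both statistics are functions of the ranks, so both are distribution-free under $H_0$.

\subsection{The Minimax Boundary}

All limits are taken as $n\to\infty$, and $R,a,b$ may depend on $n$. We use two conditions.
\begin{itemize}
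\item[(C1)] $\min_r n_r\to\infty$, and $\max_r p_r$ is bounded away from one.
\item[(C2)] $a\to\infty$, $a=o(n)$ and $0\le b=O(a)$.
\end{itemize}

\begin{thm}\label{thm:test}
Assume (C1) and (C2). Fix $\epsilon\in(0,1)$ and write $D=D(R,a,b)$.
\begin{enumerate}
\item[(a)] Any sequence of tests with type I error at most $e^{-a}$ at $F_1=\cdots=F_R=U$ has type II error at least $(1-o(1))e^{-b}$ at some $\bF$ with $\Delta(\bF)\ge(1-\epsilon)D$.
\item[(b)] For all large $n$, some rank test has type I error at most $e^{-a}$ throughout $H_0$ and type II error at most $e^{-b}$ at every $\bF$ with $\Delta(\bF)\ge(1+\epsilon)D$. It rejects for large values of (\ref{S}) or (\ref{S0}), with suitable tuning constants.
\end{enumerate}
\end{thm}

\noindent{\sc Remark:} The class sizes need not be comparable, but some condition on them is necessary. If every $n_r=1$, choose each $F_r$ at random to be uniform on the left or the right half of $[0,1]$. Then $\Delta\asymp n$ with high probability, although the data have the null distribution. Also, $\Delta\le n/6$ always, so the formula cannot extend to $a$ of larger order than $n$.

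\subsection{Application to Variable Selection}

Now let there be $p$ continuous predictors. Denote by $\mathcal M(s,\Delta_0)$ the set of models in which the predictors in a set $\cA$ of size $s$ have $\Delta\ge\Delta_0$ and all others have $\Delta=0$. The dependence among the predictors is unrestricted. For an integer $k\ge0$, we say that a selector $\hat\cA$ \emph{succeeds} if
\[
\cA\subseteq\hat\cA\quad\mbox{and}\quad|\hat\cA|\le s+k .
\]
This is sure screening with at most $k$ false selections. The case $k=0$ is exact recovery.

\begin{thm}\label{thm:sel}
Let $1\le s\le p/2$, $a=\log\{p/(k+1)\}$ and $b=\log s$. Assume (C1) and (C2), fix $\epsilon\in(0,1)$, and write $D=D(R,a,b)$.
\begin{enumerate}
\item[(a)] For every sequence of selectors, the infimum of the success probability over the class $\mathcal M(s,(1-\epsilon)D)$ tends to zero. This holds even if $s$ is known and the predictors are independent given the labels.
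\item[(b)] A selector based on marginal rank tests succeeds with probability tending to one, uniformly over $\mathcal M(s,(1+\epsilon)D)$. It does not use $s$, apart from a constant that bounds $b/a$.
\end{enumerate}
\end{thm}

For exact recovery, $b/a\le1$ holds automatically. By Lemma \ref{lem:D}(i), the critical MV index is then asymptotic to
\[
\frac{2(\sqrt{\log p}+\sqrt{\log s})^2}{\pi^2n}\ \mbox{ if } R=o(\log p),\qquad
\sqrt{\frac{2R}{45}}\;\frac{\sqrt{\log p}+\sqrt{\log s}}{n}\ \mbox{ if }\log p=o(R).
\]
Thus any number of classes that is $o(\log p)$ costs nothing to first order.

\subsection{Optimality and Suboptimality of the MV Test}

The bias of $T_n$ under an alternative is controlled by $\omega_n=\sum_r n_r^{-1}-R^2/n\ge0$. We require
\begin{itemize}
\item[(C3)] $\omega_n=o(a+\sqrt{Ra})$.
\end{itemize}
Given (C1) and (C2), this holds if the class sizes are equal, if $R=O(a)$, or if $R\le\min_r n_r^2$. By an \emph{MV test} we mean a test that, for some $t$, rejects when $T_n>t$ and accepts when $T_n<t$.

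\begin{thm}\label{thm:mv}
Assume (C1) and (C2).
\begin{enumerate}
\item[(a)] Suppose that (C3) holds and $b=o(a)$, and fix $\epsilon\in(0,1)$. For all large $n$, the MV test with
\[
t=R/6+(1+\epsilon/2)D(R,a,0)
\]
satisfies the error bounds of Theorem \ref{thm:test}(b).
\item[(b)] Suppose that $R\asymp a\asymp b$. There is $\epsilon>0$ such that, for all large $n$, every MV test of size at most $e^{-(1-\epsilon)a}$ has type II error at least $e^{-(1-\epsilon)b}$ at some $\bF$ with $\Delta(\bF)\ge(1+\epsilon)D(R,a,b)$.
\end{enumerate}
Consequently, in the setting of Theorem \ref{thm:sel}, retaining the $s+k$ largest MV statistics attains the threshold in case (a). In case (b), it fails with probability tending to one along some models in $\mathcal M(s,(1+\epsilon)D)$.
\end{thm}

If a vanishing fraction of mistakes is tolerated, the original statistic is optimal under (C3) whatever the order of $\log s$.

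\begin{cor}\label{cor}
Assume (C1), and let $a=\log(p/s)\to\infty$ with $a=o(n)$. For fixed $\epsilon\in(0,1)$,
\[
\inf_{\hat\cA}\ \sup_{\mathcal M(s,\Delta_0)}\frac{E|\hat\cA\,\triangle\,\cA|}{s}\longrightarrow
\begin{cases}0,&\Delta_0=(1+\epsilon)D(R,a,0),\\ 1,&\Delta_0=(1-\epsilon)D(R,a,0).\end{cases}
\]
Under (C3), thresholding the MV statistics achieves the first limit.
\end{cor}

\section{Discussions}

Under (C1) and (C2), the moment generating function of the limiting null law of the MV test determines the sharp selection boundary for all procedures. The MV statistic can lose efficiency when every one of many active predictors must be retained, because its lower tail then matters as much as its upper tail.

The results are first-order and asymptotic. The sample splitting and the tuning constants were chosen to make the proofs simple, and we have not studied their finite-sample behavior. Activity is defined marginally, so predictors that matter only jointly are not covered. We have not determined the exact threshold of $T_n$ when $b\asymp a$. The minimax constants for bounded class sizes, and for $\log p$ proportional to $n$, also remain open.

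\appendix
\section{Appendix: Proofs of Theorems}

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $\bF$.

\medskip\noindent\textbf{Proof of Lemma \ref{lem:ent}:}
Let $g=G'$, $\beta=\theta/\lambda_*$ and $\gamma=(2-\beta)/3$. For $x\ge0$,
\begin{equation}\label{point}
\frac{1+\beta(x-1)-x^\beta}{\beta(1-\beta)}\ge\frac{(x-1)^2}{2(1-\gamma+\gamma x)}.
\end{equation}
Indeed, both sides and their first derivatives vanish at $x=1$. Their second derivatives are $x^{-3\gamma}$ and $(1-\gamma+\gamma x)^{-3}$, and $x^\gamma\le1-\gamma+\gamma x$.

Change the variable to $u=(1-\gamma)t+\gamma G(t)$ and put $d(u)=G(t)-t$. The function $d$ is Lipschitz and vanishes at $0$ and $1$. By Wirtinger's inequality,
\[
\int_0^1\frac{(g-1)^2}{1-\gamma+\gamma g}\,dt=\int_0^1d'(u)^2du\ge\pi^2\int_0^1d(u)^2du=\pi^2\|G-U\|^2 .
\]
The last equality holds because $du=dt+\gamma(g-1)dt$ and $\int(G-U)^2(g-1)\,dt=0$. Jensen's inequality and (\ref{point}) now give
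\[
(1-\beta)K(P|U)+\beta K(P|G)\ge-\log\int g^\beta\ge1-\int g^\beta\ge\beta(1-\beta)\lambda_*\|G-U\|^2 .
\]
Dividing by $\beta(1-\beta)\lambda_*$ proves (\ref{ent}). For the last statement, take $P=G$ and let $\kappa\downarrow0$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Lemma \ref{lem:D}:}
The square bracket in (\ref{D}) equals $\int_0^1\{\psi'(\kappa+u\theta)-\psi'(u\kappa)\}du$. Since $\psi''$ increases, it lies between $\lambda/90$ and $\lambda\psi''(\lambda)/2$. Hence $D$ is an infimum of linear functions with positive coefficients. It is therefore nondecreasing, homogeneous, concave and upper semicontinuous. A finite concave function on an orthant is also lower semicontinuous, so $D$ is continuous.

For fixed $\lambda$, the infimum of $a/\theta+b/\kappa$ is $\ell^2/\lambda$. Thus
\[
\inf_{0<\lambda<\lambda_*}\{\ell^2/\lambda+R\lambda/90\}\le D\le\inf_{0<\lambda<\lambda_*}\{\ell^2/\lambda+R\lambda\psi''(\lambda)/2\},
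\]
which gives (i). For (ii), normalize $\ell=1$. Use uniform continuity for bounded $R$ and (i) for large $R$.

The bracket is also $\lambda$ times the second divided difference of $\psi$ at $0,\kappa,\lambda$. For fixed $\lambda$ it increases with $\kappa$, because $\psi'''>0$. So does $a/\theta$, and (iii) follows.

If $R,a,b>0$, the objective diverges at the boundary of its domain, so it has an interior minimizer. Write it as $t+\{b-R\psi(\kappa)\}/\kappa$, where $t=\{a+R\psi(\lambda)-R\psi(\kappa)\}/(\lambda-\kappa)$. Differentiation in $\lambda$ and in $\kappa$ gives
\[
t=R\psi'(\lambda),\qquad \{t-R\psi'(\kappa)\}/\theta=\{R\psi'(\kappa)+D-t\}/\kappa .
\]
The first equation yields $a=RI_0$, and the second then yields $D=R\Gamma$. Finally, $b=\kappa(D-t)+R\psi(\kappa)=RI_1$. If $b=0$, differentiate the expression in (iii). \hfill$\Box$

\medskip
To prove Theorem \ref{thm:test}(b), we need three more lemmas. Call a probability \emph{negligible} if it is $O(e^{-Ma})$ for every fixed $M$, uniformly in $\bF$. Given the observations set aside, the transformed data form independent samples from distributions $G_1,\ldots,G_R$ on $[0,1]$. Put
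\[
\bar G=\sum_r m_rG_r/m,\qquad \Delta'=\sum_r m_r\|G_r-\bar G\|^2 .
\]

\begin{lem}\label{lem:split}
Assume (C1) and (C2). There is a deterministic sequence $\delta_n\to0$ such that $\|\bar G-U\|\le\delta_n$ except with negligible probability. If $\Delta(\bF)\ge a/\lambda_*$, then also $\Delta'\ge(1-3\eta)\Delta(\bF)$ except with negligible probability.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:split}:}
Let $X'_{(1)}<\cdots<X'_{(n')}$ be the observations set aside. Then $G_r(t)=F_r(X'_{(i)})$ for $(i-1)/n'\le t<i/n'$. By (C1), the class proportions in both parts of the sample are $p_r(1+o(1))$, uniformly in $r$. Hence
\[
\|\bar G-U\|_\infty\le\|H-EH\|_\infty+o(1).
\]
Hoeffding's inequality on a grid of quantiles gives $P(\|H-EH\|_\infty>2\delta)\le C\delta^{-1}e^{-2n'\delta^2}$. This is negligible for $\delta=(a/n)^{1/4}$.

Let $v=\sum_r p_rF_r^2-F^2$, so that $\int v\,dF=\Delta/n$. As a function of $F(x)$, $v$ is nonnegative and $2$-Lipschitz, and it vanishes at $0$ and $1$. Therefore $\|v\|_\infty^2\le2\Delta/n$. The average $\int v\,dH$ has mean $(1+o(1))\Delta/n$. By the multiplicative Chernoff bound, it falls below $1-\eta$ times its mean with probability at most
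\[
\exp(-c\Delta/\|v\|_\infty)\le\exp(-c\sqrt{n\Delta/2}),
\]
which is negligible. Since a weighted mean minimizes the weighted sum of squares, $\Delta'\ge\min_r(m_r/n_r)\,n\int v\,dH$. The result follows. \hfill$\Box$

\medskip
Let $y_x(t)=I\{x\le t\}$, and let $\Pi_J$ be the projection on the orthogonal complement of $e_1,\ldots,e_J$. We have $\|y_x-y_{x'}\|\le1$ and $\|\Pi_J(y_x-y_{x'})\|^2\le\sum_{j>J}8/(\pi j)^2\le1/J$. Suppose that $\hat P$ is the empirical distribution function of $\nu$ independent points in $[0,1]$, not necessarily identically distributed, and let $\alpha=\sqrt\nu(\hat P-E\hat P)$. Then $E\|\alpha\|^2\le1$ and $E\|\Pi_J\alpha\|^2\le1/J$. The bounded differences inequality gives
\begin{equation}\label{mcd}
P(\|\alpha\|>1+x)\le e^{-2x^2},\qquad P(\sqrt J\,\|\Pi_J\alpha\|>1+x)\le e^{-2x^2},\qquad x\ge0.
\end{equation}
In the next two lemmas the points have a common distribution $G$, which may depend on $\nu$. For distribution functions, $\|G-U\|\to0$ implies uniform convergence.

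\begin{lem}\label{lem:tail}
If $\nu\to\infty$ and $\|G-U\|\to0$, then $\alpha\overset{d}{\to}\BB$ in $L^2$, and $\limsup Ee^{\gamma\|\alpha\|^2}<\infty$ for every $\gamma<\lambda_*$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:tail}:}
The process $\alpha$ has the law of a uniform empirical process composed with $G$, so it converges by Donsker's theorem.

Fix a unit vector $f$, and let $\Lambda_G(u)=\log Ee^{u\langle f,y_X-G\rangle}$ for $X\sim G$. The variational formula for relative entropy and Lemma \ref{lem:ent} give
\[
\Lambda_U(u)=\sup_P\{u\langle f,P-U\rangle-K(P|U)\}\le u^2/(4\lambda_*).
\]
The map $x\mapsto\langle f,y_x\rangle$ is continuous, so $\Lambda_G''\to\Lambda_U''$ locally uniformly. Also $\Lambda_G(0)=\Lambda_G'(0)=0$ and $\Lambda_G(u)\le|u|$. Take $0<\gamma<\gamma'<\lambda_*$. Eventually $\Lambda_G(u)\le u^2/(4\gamma')$ for all $u$, and so $P(\langle f,\alpha\rangle>x)\le e^{-\gamma'x^2}$ for all $x\ge0$.

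Choose $\delta>0$ with $\gamma'(1-\delta)^4>\gamma$, and then $J\ge\lambda_*/\delta^2$. Choose finitely many unit vectors $f$ in the span of $e_1,\ldots,e_J$ such that $\max_f\langle f,z\rangle\ge(1-\delta)\|z\|$ on that span. If $\|\alpha\|>x$, then either $\|\Pi_J\alpha\|>\delta x$, or $\langle f,\alpha\rangle>(1-\delta)^2x$ for one of these vectors. By (\ref{mcd}), $P(\|\alpha\|>x)\le Ce^{-\gamma'(1-\delta)^4x^2}$. \hfill$\Box$

\begin{lem}\label{lem:class}
Fix $\kappa,\theta>0$ with $\lambda=\kappa+\theta<\lambda_*$, and fix $\eta\in(0,1)$. Let $q$ be a sufficiently large fixed integer. Suppose that $\nu\to\infty$ and that $h\in L^2$ satisfies $\|h-U\|\to0$. Put $V=\nu\{\|\hat P-h\|_\kappa^2+\mathcal C(\hat P)\}$.
\begin{enumerate}
\item[(i)] If $G=h$, then $\log Ee^{\theta V}\le\psi(\lambda)-\psi(\kappa)+o(1)$.
\item[(ii)] Uniformly over all distributions $G$ on $[0,1]$,
\[
\log Ee^{-\kappa V}\le-\psi(\kappa)-(1-\eta)\kappa\nu\|G-h\|^2+o(1).
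\]
\end{enumerate}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:class}:}
We have $\|\hat P-h\|_\kappa^2=\|\hat P-U\|_\kappa^2+o(1)$ uniformly in the data. Hence $V=\max(V_1,V_2)$, where
\[
V_1=\nu\|\hat P-h\|_\kappa^2,\qquad V_2=\nu\left\{\frac{K(\hat P^{[q]}|U)}{\lambda_*-\kappa}-\frac1q+o(1)\right\}.
\]
We use the standard multinomial bound: $\hat P^{[q]}$ has at most $(\nu+1)^q$ possible values $P$, and each has probability at most $\exp\{-\nu K(P|G^{[q]})\}$.

(i) Here $V_1=\|\alpha\|_\kappa^2\le\|\alpha\|^2/(1-\kappa/\lambda_*)$, and $\theta/(1-\kappa/\lambda_*)<\lambda_*$. Lemma \ref{lem:tail} and (\ref{gauss}) give $Ee^{\theta V_1}\to e^{\psi(\lambda)-\psi(\kappa)}$. The cell probabilities of $G$ tend to $1/q$, so $K(P|U)-K(P|G^{[q]})\to0$ uniformly over histograms $P$. As $\theta<\lambda_*-\kappa$, we obtain $Ee^{\theta V_2}\le e^{-\theta\nu/q+o(\nu)}\to0$.

(ii) Put $\mu=\sqrt\nu(G-h)$, so that $V_1=\|\mu+\alpha\|_\kappa^2$. Let $\delta>0$ be a small constant depending only on $\kappa$ and $\eta$. It suffices to prove the bound along sequences of each of the following three kinds.

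First, suppose that $\|\mu\|$ is bounded. Then $G\to U$ and $\alpha\overset{d}{\to}\BB$. The maps $z\mapsto e^{-\kappa\|\mu+z\|_\kappa^2}$ are bounded and Lipschitz uniformly in $\mu$. By (\ref{gauss}), $Ee^{-\kappa V_1}=e^{-\psi(\kappa)-\kappa\|\mu\|^2}+o(1)$, which gives the bound.

Second, suppose that $\|\mu\|\to\infty$ and $\|G-U\|\le\delta$. Completing a square gives
\[
V_1\ge2\langle\mu,\mu+\alpha\rangle-\langle\mu,(I-2\kappa\Sigma)\mu\rangle=\|\mu\|^2+2\langle\mu,\alpha\rangle+2\kappa\langle\mu,\Sigma\mu\rangle .
\]
The variable $\langle\mu,\alpha\rangle$ is a sum of independent centered terms bounded by $\|G-h\|\le2\delta$. The kernel $G(t\wedge u)-G(t)G(u)$ is within $4\delta$ of the kernel of $\Sigma$ in $L^2([0,1]^2)$. Consequently,
\[
\log Ee^{-2\kappa\langle\mu,\alpha\rangle}\le2\kappa^2e^{4\kappa\delta}\{\langle\mu,\Sigma\mu\rangle+4\delta\|\mu\|^2\}.
\]
For small $\delta$, the two displays give $\log Ee^{-\kappa V_1}\le-(1-\eta/2)\kappa\|\mu\|^2$. The spare term $\eta\kappa\|\mu\|^2/2$ eventually exceeds $\psi(\kappa)$.

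Third, suppose that $\|G-U\|>\delta$. Since $\int_0^1|G^{[q]}-G|\,dt\le1/q$, Lemma \ref{lem:ent} gives, for every histogram $P$,
\[
\frac{K(P|U)}{\lambda_*-\kappa}+\frac{K(P|G^{[q]})}{\kappa}\ge\|G^{[q]}-U\|^2\ge\|G-U\|^2-\frac2q .
\]
The multinomial bound yields $\log Ee^{-\kappa V_2}\le-\kappa\nu\{\|G-U\|^2-3/q-o(1)\}$. If $q\ge6/(\eta\delta^2)$, this is eventually at most $-(1-\eta)\kappa\|\mu\|^2-c\nu$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:test}(b):}
It is enough to treat subsequences along which $R/a\to\rho\in[0,\infty]$ and $b/a\to\beta<\infty$. Take $\eta$ small in terms of $\epsilon$. We condition on the observations set aside and discard the negligible events of Lemma \ref{lem:split}. The bounds obtained below are $o(e^{-a})$ and $o(e^{-b})$, so this causes no loss.

\smallskip\noindent\emph{Case $\rho<\infty$.} Fix $\kappa$ and $\theta$ such that the objective $\Phi$ in (\ref{D}) is at most $(1+\eta)D$ for large $n$. Reject when
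\[
S_n>t:=\{a+R\psi(\lambda)-R\psi(\kappa)\}/\theta+\eta a .
\]
Let $V_r(h)$ be the variable of Lemma \ref{lem:class} for class $r$. For a fixed $h$, these variables are independent and
\begin{equation}\label{decomp}
S_n=\sum_rV_r(h)-m\|\hat G-h\|_\kappa^2 .
\end{equation}
Under $H_0$, take $h=\bar G$. Markov's inequality and Lemma \ref{lem:class}(i) give $P(S_n>t)\le e^{-a-\theta\eta a+o(a)}$.

Under the alternative, fix $M\ge1$ with $2Ma\ge a+b$. By (\ref{mcd}), outside an event of probability $2e^{-2Ma}$, the function $\sqrt{m/a}\,(\hat G-\bar G)$ has norm at most $2\sqrt M$ and lies within $2\sqrt{M/J}$ of the span of $e_1,\ldots,e_J$. Take $J$ large. There is then a fixed finite set $\mathcal N\subset L^2$ such that, outside this event,
\[
m\|\hat G-h\|_\kappa^2\le\eta a\quad\mbox{for some } h\in\bar G+\sqrt{a/m}\,\mathcal N .
\]
Each such $h$ tends to $U$ and satisfies $\sum_r m_r\|G_r-h\|^2\ge\Delta'$. By (\ref{decomp}), a union bound and Lemma \ref{lem:class}(ii),
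\begin{align*}
P(S_n\le t)&\le2e^{-a-b}+|\mathcal N|\exp\{\kappa(t+\eta a)-R\psi(\kappa)-(1-\eta)\kappa\Delta'+o(a)\}\\
&\le2e^{-a-b}+\exp\{-b+\kappa[\Phi+2\eta a-(1-4\eta)\Delta]+o(a)\}.
\end{align*}
Since $\Delta\ge(1+\epsilon)D$ and $D\ge a/\lambda_*$, the square bracket is at most $-ca$ for small $\eta$.

\smallskip\noindent\emph{Case $\rho=\infty$.} Now $D/a\to\infty$. Put $\mu_r=\sqrt{m_r}(G_r-\bar G)$, $\alpha_r=\sqrt{m_r}(\hat G_r-G_r)$ and
\[
W_r=\|\alpha_r\|^2-\frac{m_r}{m_r-1}\int_0^1\hat G_r(1-\hat G_r)\,dt .
\]
Then
\[
S_n^0=\Delta'+2\sum_r\langle\mu_r,\alpha_r\rangle+\sum_rW_r-m\|\hat G-\bar G\|^2 .
\]
The $W_r$ are independent and centered, and they have uniformly bounded exponential moments by (\ref{mcd}). By Lemma \ref{lem:tail}, there is $\delta>0$ such that, for large $n$, $\Var(W_r)\le(1+\eta)/45$ whenever $\|G_r-U\|\le\delta$. At most $4\Delta'/(\delta^2\min_r m_r)$ classes have $\|G_r-U\|>\delta$. Hence, for all sufficiently small $|u|$,
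\begin{equation}\label{W}
\log Ee^{u\sum_r W_r}\le u^2\{(1+2\eta)R/90+\Delta'\}.
\end{equation}
Reject when $S_n^0>(1+2\eta)\sqrt{2Ra/45}$. Under $H_0$ we have $\Delta'=0$ and $S_n^0\le\sum_r W_r$. Taking $u=\sqrt{90a/R}$ in (\ref{W}) bounds the type I error by $e^{-(1+2\eta)a}$.

Under the alternative, Hoeffding's inequality gives $P(\sum_r\langle\mu_r,\alpha_r\rangle<-\eta\Delta')\le e^{-2\eta^2\Delta'}$, which is negligible. So is $P(m\|\hat G-\bar G\|^2>\eta D)$, by (\ref{mcd}). Let $b'=b+\eta a$ and take $u=-\sqrt{90b'/R}$ in (\ref{W}), noting that $u\to0$. Except with probability $e^{-b'}$ plus a negligible term,
\[
S_n^0\ge(1-3\eta)\Delta'-\eta D-(1+2\eta)\sqrt{2Rb'/45}.
\]
For small $\eta$, this exceeds the critical value by Lemma \ref{lem:D}(i). \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:test}(a):}
Pass to a subsequence as before. If $\beta=0$, we may replace $b$ by $0$, by Lemma \ref{lem:D}(ii). Thus either $b=0$ or $b\asymp a$. Let $P_0$ be the uniform null law of the data. For small $\eta>0$, we construct a joint law $\tilde P$ of $\bF$ and the data under which, with probability tending to one,
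\begin{equation}\label{three}
\Delta(\bF)\ge(1-\epsilon)D,\qquad
\log\frac{d\tilde P_{\rm data}}{dP_0}\le(1-\eta)a,\qquad
\log\frac{d\tilde P(\cdot\,|\bF)}{dP_{\bF}}\le b .
\end{equation}
If a test $\varphi$ has $E_0\varphi\le e^{-a}$, the second inequality gives $\tilde E\varphi\to0$. Let $\varpi$ be the law of $\bF$ conditioned on the first inequality. The third inequality then gives
\begin{equation}\label{bayes}
\int E_{\bF}(1-\varphi)\,\varpi(d\bF)\ge(1-o(1))e^{-b},
\end{equation}
which proves the assertion. Below, $\phi_j(t)=\sqrt2\cos\pi jt$.

\smallskip\noindent\emph{Case $\rho=0$.} By (C1), the classes can be divided into two groups whose total proportions stay away from zero. Hence there are uniformly bounded numbers $c_r$ with $\sum_r p_rc_r=0$ and $\sum_r p_rc_r^2=1$. Let $P_x$ be the law in which class $r$ has density $1+xc_r\phi_1/\sqrt n$. Its pooled distribution is $U$, and its signal is $\Delta=x^2/\pi^2$.

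For $x,y=O(\sqrt a)=o(\sqrt n)$, a Taylor expansion shows that $\log(dP_y/dP_x)$ has mean $(x-y)^2/2+o(a)$ and variance $O(a)$ under $P_y$. Take $y=(1-\eta)\sqrt{2a}$ and $x=y+(1-\eta)\sqrt{2b}$. Let $\bF$ be the parameter of $P_x$, and draw the data from $P_y$. Then (\ref{three}) follows from Lemma \ref{lem:D}(i).

\smallskip\noindent\emph{Construction for $\rho>0$.} Here $R\to\infty$. Given $\kappa\ge0$, $\theta>0$ and an integer $J$, put
\[
\gamma_j=1-\frac{2\kappa}{\pi^2j^2},\qquad v_j=\frac{2\lambda}{\gamma_j(\pi^2j^2-2\lambda)},\qquad\mbox{so that}\quad\sum_{j\ge1}\frac{v_j}{\pi^2j^2}=\Gamma .
\]
The classes are independent under $\tilde P$. For a class of size $\nu$, draw $\mu_j=\sqrt{v_j}\,\zeta_j$ for $j\le J$, where $\zeta$ is a bounded symmetric random vector specified below. Give this class the density $1+\nu^{-1/2}\sum_j\mu_j\phi_j$, and let $P_\mu$ be the law of a sample from it. Define
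\[
\xi_j=\nu^{-1/2}\sum_{i=1}^\nu\phi_j(X_i),\qquad Q=\sum_{j\le J}\frac{\xi_j^2}{\pi^2j^2-2\kappa},\qquad z_\nu(\mu)=E_\mu e^{-\kappa Q}.
\]
Under $\tilde P$, the data of the class have density $e^{-\kappa Q}/z_\nu(\mu)$ with respect to $P_\mu$. Let $L$ denote their marginal density with respect to the uniform law.

All class densities tend to one uniformly. Therefore
\begin{equation}\label{signal}
\Delta(\bF)=(1+o(1))\sum_{j\le J}\frac{\sum_r\mu_{rj}^2-(\sum_r\sqrt{p_r}\mu_{rj})^2}{\pi^2j^2}=(1+o_p(1))R\sum_{j\le J}\frac{v_jE\zeta_j^2}{\pi^2j^2}.
\end{equation}
The matrix $\hat I=(\nu^{-1}\sum_i\phi_j(X_i)\phi_l(X_i))_{j,l\le J}$ is bounded and tends to the identity in probability, and
\begin{equation}\label{lan}
\log(dP_\mu/dP_0)=\mu^{\top}\xi-\tfrac12\mu^{\top}\hat I\mu+O(|\mu|^3/\sqrt\nu).
\end{equation}
Under $P_\mu$, the vector $\xi-\mu$ is sub-Gaussian and asymptotically standard normal, uniformly for bounded $\mu$. All limits below are uniform over the classes, since $\min_r n_r\to\infty$.

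\smallskip\noindent\emph{Case $0<\rho<\infty$.} Choose $(\kappa,\theta)$ by Lemma \ref{lem:D}(iv) for the triple $(\rho,1-2\eta,(1-2\eta)\beta)$. Then
\begin{equation}\label{choice}
\rho I_0=1-2\eta,\qquad\rho I_1=(1-2\eta)\beta,\qquad\rho\Gamma\ge(1-2\eta)D(\rho,1,\beta).
\end{equation}
Let $\zeta$ be a standard normal vector conditioned on the ball of radius $M$, and let $g_M$ be the normal probability of that ball. Write $\psi_J$ for the sum of the first $J$ terms of $\psi$. As in (\ref{gauss}), $z_\nu(\mu)\to\exp\{-\psi_J(\kappa)-\kappa\sum_j\mu_j^2/(\pi j)^2\}$. The contribution of one class to the third quantity in (\ref{three}) is therefore
\begin{equation}\label{second}
-\kappa Q+\psi_J(\kappa)+\kappa\sum_{j\le J}\mu_j^2/(\pi j)^2+o(1).
\end{equation}
It is exactly zero when $b=0$, since then $\kappa=0$.

Under $\tilde P$ and given $\mu$, the $\xi_j$ are asymptotically independent $N(\gamma_j\mu_j,\gamma_j)$ variables. In this Gaussian limit, an untruncated prior would make them independent and centered normal, with variances
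\begin{equation}\label{var}
\gamma_j^2v_j+\gamma_j=\frac{\pi^2j^2-2\kappa}{\pi^2j^2-2\lambda}.
\end{equation}
That law has density $\exp\{\theta Q-\psi_J(\lambda)+\psi_J(\kappa)\}$ with respect to the standard normal law. The truncated prior is at most $1/g_M$ times the untruncated one. Hence (\ref{lan}) gives
\begin{equation}\label{first}
\log L\le\theta Q-\psi_J(\lambda)+\psi_J(\kappa)-\log g_M+\varepsilon_\nu ,
\end{equation}
where $\varepsilon_\nu$ is bounded and tends to zero in $\tilde P$-probability.

For fixed $J$ and $M$, the variable $Q$ has bounded variance under $\tilde P$. By (\ref{var}), its mean tends to $\psi'(\lambda)$ as first $\nu$, then $M$ and then $J$ tend to infinity. In the same limit, the means of (\ref{first}) and (\ref{second}) tend to $I_0$ and $I_1$, and the last sum in (\ref{signal}) tends to $\Gamma$. Fix $J$ and $M$ large. Chebyshev's inequality over the classes and (\ref{choice}) give (\ref{three}).

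\smallskip\noindent\emph{Case $\rho=\infty$.} Take $\theta=(1-\eta)\sqrt{90a/R}$ and $\kappa=(1-\eta)\sqrt{90b/R}$, and let the $\zeta_j$ be independent signs. Then $\lambda\asymp\theta\to0$ and $v_j\sim2\lambda/(\pi j)^2$. Put
\[
Q_0=\sum_{j\le J}\frac{\xi_j^2-1}{\pi^2j^2},\qquad\sigma_J^2=2\sum_{j\le J}\frac1{\pi^4j^4}\uparrow\frac1{45}.
\]
By (\ref{signal}) and Lemma \ref{lem:D}(i), $\Delta(\bF)/D\to45\sigma_J^2(1-\eta)$ in probability.

We have $\log z_\nu(\mu)=-\kappa E_0Q+o(\lambda)$. Averaging the exponential of (\ref{lan}) over the signs gives
\[
L=1+\tfrac12\sum_{j\le J}v_j(\xi_j^2-1)-\kappa(Q-E_0Q)+o(\lambda)=1+\theta Q_0+o(\lambda).
\]
The remainders are $o(\lambda)$ in $L^3(P_0)$, because $\xi$ is uniformly sub-Gaussian. Recall that $E_0L=1$, and that for $x\ge0$,
\[
|x\log x-(x-1)-(x-1)^2/2|\le C|x-1|^3,\qquad x\log^2x\le C(x-1)^2 .
\]
It follows that $\log L$ has mean $(1+o(1))\theta^2\sigma_J^2/2$ and variance $O(\theta^2)$ under $\tilde P$. Expanding the cumulant generating function of $Q$ under $P_\mu$ shows that $-\kappa Q-\log z_\nu(\mu)$ has mean $(1+o(1))\kappa^2\sigma_J^2/2$ and variance $O(\kappa^2)$ under $\tilde P$.

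After summation over the classes, the two means are at most $(1+o(1))(1-\eta)^2a$ and $(1+o(1))(1-\eta)^2b$. The variances are $O(a)$ and $O(b)$. Thus (\ref{three}) holds for large $J$ and small $\eta$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:sel}:}
(a) Put $a'=(1-\eta)a$ and $b'=(b-\eta a)_+$. For small $\eta$, Lemma \ref{lem:D}(ii) gives $D(R,a',b')\ge(1-\epsilon/2)D$. Along subsequences, take the prior $\varpi$ of (\ref{bayes}) for $a'$, $b'$ and $\epsilon/2$.

Choose $\cA$ uniformly among the sets of size $s$. Draw the parameters of the active predictors independently from $\varpi$, let the inactive predictors be uniform, and let all predictors be independent given these choices. Write $L_j$ for the likelihood ratio of $\int P_{\bF}\,\varpi(d\bF)$ to $P_0$ at predictor $j$. The posterior probability of a set is proportional to the product of its $L_j$. The average success probability is therefore maximized by retaining the $s+k$ largest $L_j$, with ties broken by independent uniform variables.

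Use these variables to randomize a likelihood ratio test of exact size $e^{-a'}$. The number of inactive predictors that it rejects is binomial with mean at least $(k+1)e^{\eta a}/2$. This number exceeds $k$ with probability tending to one. By (\ref{bayes}), the active predictors are accepted independently, each with probability at least $(1-o(1))e^{-b'}$. Either $b'=0$ or $se^{-b'}=e^{\eta a}$, so some active predictor is accepted with probability tending to one. It then ranks below $k+1$ inactive predictors, and the optimal selector fails.

(b) Suppose that $b\le Ca$. Take the tests of Theorem \ref{thm:test}(b), with $\epsilon/2$ in place of $\epsilon$, for the finitely many exponent pairs
\[
((1+\eta)a,\ i\eta a),\qquad 1\le i\le C/\eta+2 .
\]
Select a predictor if any of these tests rejects. The expected number of false selections is $O((k+1)e^{-\eta a})$, so there are at most $k$ with probability tending to one. For some $i$ we have $b+\eta a\le i\eta a\le b+2\eta a$. For small $\eta$, Lemma \ref{lem:D}(ii) shows that the type II bound of this test applies to every active predictor. The probability of missing any of them is at most $se^{-b-\eta a}\to0$. \hfill$\Box$

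\medskip
For Theorem \ref{thm:mv}, we need the behavior of $T_n$ under an arbitrary alternative.

\begin{lem}\label{lem:T}
For all class sizes and all continuous $\bF$,
\[
ET_n\ge R/6+(1-1/\min_r n_r)\Delta-\sqrt{\omega_n\Delta}-3 .
\]
Moreover, $P(T_n\le ET_n-x)\le\exp\{-cx^2/(ET_n+R)\}$ for $x\ge0$, where $c$ is an absolute constant.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:T}:}
Write $T_n=\int A\,d\hat F$, where $A=\sum_r n_r\hat F_r^2-n\hat F^2$. Replacing one observation by an independent copy changes $A(x)$ by at most $2$ at every $x$. Hence $|ET_n-\int EA\,dF|\le2$. With $d_r=F_r-F$,
\[
EA=\sum_r n_rd_r^2+\sum_r(1-p_r)F_r(1-F_r),\qquad F_r(1-F_r)=F(1-F)+(1-2F)d_r-d_r^2 .
\]
Also $\sum_r d_r=\sum_r(1-Rp_r)d_r$, so $(\sum_r d_r)^2\le\omega_n\sum_r n_rd_r^2$ by the Cauchy--Schwarz inequality. Integration with respect to $F$ gives the first claim.

Next, move one observation of class $r$ to a new position. Crossing an observation $X_l$ of another class $r'$ changes $nT_n$ by at most
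\[
2|\hat F_r(X_l)-\hat F_{r'}(X_l)|+1/n_r+1/n_{r'},
\]
where the distribution functions refer to the original sample. Put $\hat d_r=\hat F_r-\hat F$. The total change in $T_n$ is at most
\[
\delta_r=2\int|\hat d_r|\,d\hat F+2\sum_{r'}p_{r'}\int|\hat d_{r'}|\,d\hat F_{r'}+\frac1{n_r}+\frac Rn\le6 .
\]
The squared jumps of $\hat d_r$ sum to at most $1/n_r$. Telescoping $\hat d_r^{\,3}$ thus gives $|\int\hat d_r^{\,2}\,d(\hat F_r-\hat F)|\le2/n_r$. It follows that $\sum_r n_r\int\hat d_r^{\,2}\,d\hat F_r\le T_n+2R$, and hence that $\sum_r n_r\delta_r^2\le40(T_n+R)$.

We apply the modified logarithmic Sobolev inequality of Boucheron, Lugosi and Massart (2013, Theorem 6.6). If $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$th of them, it states that
\[
E(-uZe^{-uZ})-Ee^{-uZ}\log Ee^{-uZ}\le\sum_iE\left[e^{-uZ}\{e^{u(Z-Z_i)}-1-u(Z-Z_i)\}\right].
\]
Take $Z=T_n$, and let $Z_i$ be its minimum over the rank of observation $i$. For $0<u\le1$, the right side is at most
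\[
Cu^2E\{(T_n+R)e^{-uT_n}\}\le Cu^2(ET_n+R)Ee^{-uT_n},
\]
because $T_n$ and $e^{-uT_n}$ are negatively correlated. So the derivative of $u^{-1}\log Ee^{-uT_n}$ is at most $C(ET_n+R)$. Integration gives $\log Ee^{-u(T_n-ET_n)}\le Cu^2(ET_n+R)$. Markov's inequality proves the second claim for $x\le ET_n$, and it is trivial for larger $x$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:mv}:}
Write $D_0=D(R,a,0)$. Lemma \ref{lem:D}(i) gives $D_0^2/(D_0+R)\ge ca$. Under (C3), Lemma \ref{lem:T} therefore implies that, for fixed $0<x<y$,
\begin{equation}\label{power}
\sup_{\Delta(\bF)\ge yD_0}P_{\bF}(T_n\le R/6+xD_0)\le e^{-ca}
\end{equation}
for large $n$, where $c$ depends on $x$ and $y$.

(a) The type II bound follows from (\ref{power}). Under $H_0$ we may take $F=U$. The spacings of the pooled sample are independent of the ranks and have mean $1/(n+1)$. With $\alpha_r=\sqrt{n_r}(\hat F_r-U)$, it follows that
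\[
\frac{nT_n}{n+1}=E\Big(\sum_r n_r\|\hat F_r-\hat F\|^2\,\Big|\,\mbox{ranks}\Big)\le E\Big(\sum_r\|\alpha_r\|^2\,\Big|\,\mbox{ranks}\Big).
\]
We have $E\|\alpha_r\|^2=1/6$ exactly. By Lemma \ref{lem:tail}, the second derivative of $\log Ee^{\lambda\|\alpha_r\|^2}$ converges to $\psi''$ uniformly on $[0,\lambda_*/(1+\eta)]$. Jensen's inequality gives, uniformly on this interval,
\[
\log E\exp\Big\{\lambda\Big(\frac{nT_n}{n+1}-\frac R6\Big)\Big\}\le(1+o(1))R\{\psi(\lambda)-\lambda/6\}.
\]
Restricting the infimum in Lemma \ref{lem:D}(iii) to this interval increases $D_0$ by a factor of at most $1+\eta$. Hence $nT_n/(n+1)\le R/6+(1+2\eta)D_0$ except with probability $e^{-a}$. Take $\eta=\epsilon/8$. Since $R/n=o(D_0)$, the type I bound follows.

(b) Suppose that the claim is false. Along a subsequence, there are then MV tests of size at most $e^{-(1-o(1))a}$ whose type II errors are at most $e^{-(1-o(1))b}$ whenever $\Delta\ge(1+o(1))D$. We may assume that $R/a\to\rho$ and $b/a\to\beta$, both positive and finite. Condition (C3) holds. By (\ref{power}) and Theorem \ref{thm:test}(a) with second exponent zero, the critical values must satisfy
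\begin{equation}\label{crit}
\liminf t/a\ge\rho/6+D(\rho,1,0).
\end{equation}

Let $(\kappa,\theta)$ be any minimizer for $(\rho,1,\beta)$, so that $\kappa>0$. Consider independent centered normal variables $\xi_j$ with variances (\ref{var}), and put $\tau=\sum_jE\xi_j^2/(\pi j)^2$. Their law has relative entropy $I_0=1/\rho$ with respect to the standard normal sequence. Let $\lambda'$ be the minimizer in Lemma \ref{lem:D}(iii) for $(\rho,1,0)$. Then $I_0-\lambda'\tau+\psi(\lambda')$ is the relative entropy of the same law with respect to the standard law tilted by $\exp\{\lambda'\sum_j\xi_j^2/(\pi j)^2\}$. It is positive, because $\theta/(\pi^2j^2-2\kappa)=\lambda'/(\pi^2j^2)$ cannot hold for all $j$. Therefore
\begin{equation}\label{gap}
\rho\tau<\rho/6+D(\rho,1,0).
\end{equation}

Now replace $(\rho,1,\beta)$ by $(\rho,1+\eta,\beta')$, where $\beta'\in(\beta-\eta,\beta)$ is so close to $\beta$ that $D$ strictly increases. As $\eta\downarrow0$, the new minimizers accumulate only at minimizers of the original problem. For small $\eta$ we thus obtain $(\kappa,\theta)$ satisfying (\ref{gap}), $\rho\Gamma>D(\rho,1,\beta)$ and $\rho I_1<\beta$.

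Construct $\tilde P$ from this pair as in the proof of Theorem \ref{thm:test}(a), with $J$ and $M$ large. For some $\epsilon'>0$, with $\tilde P$-probability tending to one, $\Delta(\bF)\ge(1+\epsilon')D$ and the third quantity in (\ref{three}) is at most $(1-\epsilon')b$.

With $\alpha_r=\sqrt{n_r}(\hat F_r-U)$, we have $T_n\le\sum_r\int\alpha_r^2\,d\hat F$. The density $L$ of each class is bounded in $L^2(P_0)$. Under $\tilde P$, the $\alpha_r$ are therefore asymptotically equicontinuous and their supremum norms have bounded moments, uniformly in $r$. In particular, $\tilde E\|\hat F-U\|_\infty\to0$. Approximating $\alpha_r^2$ by step functions gives
\[
\max_r\tilde E\Big|\int\alpha_r^2\,d\hat F-\|\alpha_r\|^2\Big|\to0 .
\]
The variables $\|\alpha_r\|^2$ are independent and have bounded variances. In the limit, the coordinates $\xi_j$ with $j>J$ are standard normal, so $\lim\tilde E\|\alpha_r\|^2$ is arbitrarily close to $\tau$ for large $J$ and $M$. By (\ref{crit}) and (\ref{gap}), $\tilde P(T_n<t)\to1$. As in (\ref{bayes}), the type II error is then at least $(1-o(1))e^{-(1-\epsilon')b}$ at some $\bF$ with $\Delta(\bF)\ge(1+\epsilon')D$. This is a contradiction.

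It remains to prove the statements about ranking. In case (a), apply the result with exponents $(1+\eta)a$ and $\log s+\sqrt a$. With probability tending to one, every active predictor and at most $k$ inactive ones exceed the critical value. In case (b), take independent predictors. Give the active ones the alternative supplied by (b) for the MV test of exact size $e^{-(1-\epsilon)a}$, and repeat the last paragraph of the proof of Theorem \ref{thm:sel}(a). \hfill$\Box$

\medskip\noindent\textbf{Proof of Corollary \ref{cor}:}
Apply Theorem \ref{thm:test}(b), or Theorem \ref{thm:mv}(a) under (C3), with exponents $(1+\eta)a$ and $\sqrt a$ for small $\eta$. The expected number of mistakes is at most $pe^{-(1+\eta)a}+se^{-\sqrt a}=o(s)$.

For the second limit, form $s$ blocks of $\lfloor p/s\rfloor$ predictors. Use independently in each block the prior from the proof of Theorem \ref{thm:sel}(a), with one active predictor and $k=0$. Any selector recovers a given block with probability $o(1)$, so its expected number of mistakes is at least $(1-o(1))s$. The empty selector makes exactly $s$ mistakes. \hfill$\Box$

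\bigskip
\noindent{\large\bf References}
\begin{description}
\item {\sc Abramovich, F.} and {\sc Pensky, M.} (2019). Classification with many classes: challenges and pluses. \textit{J. Multivariate Anal.} {\bf174} 104536.
\item {\sc Boucheron, S., Lugosi, G.} and {\sc Massart, P.} (2013). \textit{Concentration Inequalities.} Oxford University Press.
\item {\sc Butucea, C., Ndaoud, M., Stepanova, N. A.} and {\sc Tsybakov, A. B.} (2018). Variable selection with Hamming loss. \textit{Ann. Statist.} {\bf46} 1837--1875.
\item {\sc Cui, H., Li, R.} and {\sc Zhong, W.} (2015). Model-free feature screening for ultrahigh dimensional discriminant analysis. \textit{J. Amer. Statist. Assoc.} {\bf110} 630--641.
\item {\sc Cui, H.} and {\sc Zhong, W.} (2018). A distribution-free test of independence and its application to variable selection. arXiv:1801.10559.
\item {\sc Ermakov, M. S.} (1990). Minimax detection of a signal in a Gaussian white noise. \textit{Theory Probab. Appl.} {\bf35} 667--679.
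\item {\sc Fan, J.} and {\sc Lv, J.} (2008). Sure independence screening for ultrahigh dimensional feature space. \textit{J. R. Stat. Soc. Ser. B} {\bf70} 849--911.
\item {\sc Gilardoni, G. L.} (2010). On Pinsker's and Vajda's type inequalities for Csisz\'ar's $f$-divergences. \textit{IEEE Trans. Inform. Theory} {\bf56} 5377--5386.
\item {\sc Hoeffding, W.} (1965). Asymptotically optimal tests for multinomial distributions. \textit{Ann. Math. Statist.} {\bf36} 369--401.
\item {\sc Ingster, Yu. I.} and {\sc Stepanova, N. A.} (2014). Adaptive variable selection in nonparametric sparse regression. \textit{J. Math. Sci.} {\bf199} 184--201.
\item {\sc Ingster, Yu. I.} and {\sc Suslina, I. A.} (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models.} Springer, New York.
\item {\sc Kiefer, J.} (1959). $K$-sample analogues of the Kolmogorov--Smirnov and Cram\'er--v.\ Mises tests. \textit{Ann. Math. Statist.} {\bf30} 420--447.
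\item {\sc Li, R., Zhong, W.} and {\sc Zhu, L.} (2012). Feature screening via distance correlation learning. \textit{J. Amer. Statist. Assoc.} {\bf107} 1129--1139.
\item {\sc Mai, Q.} and {\sc Zou, H.} (2013). The Kolmogorov filter for variable screening in high-dimensional binary classification. \textit{Biometrika} {\bf100} 229--234.
\item {\sc Moryoussef, G.} and {\sc Kipnis, A.} (2026). Multiclass classification with rare useful features: fundamental limits and the optimality of diversity pursuit higher criticism thresholding. arXiv:2611.02255.
\item {\sc Nikitin, Ya.} (1995). \textit{Asymptotic Efficiency of Nonparametric Tests.} Cambridge University Press.
\item {\sc Otto, F.} and {\sc Villani, C.} (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \textit{J. Funct. Anal.} {\bf173} 361--400.
\item {\sc Weissler, F. B.} (1980). Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. \textit{J. Funct. Anal.} {\bf37} 218--234.
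\end{description}

\end{document}
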